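# When Is a Voting Rule Its Own Best Predictor?

Claude

*Autonomous unpublished manuscript*

## Abstract

A poll is usually read by running the election's voting rule on the sampled votes. Micha and Shah (2020) asked when this is the optimal way to predict the outcome. We give two characterizations, for anonymous rules with uniform tie-breaking, i.i.d. votes, and a fixed number of alternatives.

First, under impartial culture, a neutral, monotone, unanimous, decisive and continuous single-winner rule is its own optimal predictor for all sample and population sizes if and only if it is a positional scoring rule. Second, for any finite set of outcomes and any full-support prior, a rule satisfying a non-degeneracy condition is its own asymptotically optimal predictor if and only if it asymptotically maximizes additive scores that form one orbit of a finite reflection group.

We draw two further conclusions for three or more alternatives. Under impartial culture, STV and all Condorcet-consistent rules lose a constant amount of accuracy when they predict themselves from a constant fraction of the votes. Plurality and veto are the only positional scoring rules that are their own asymptotically optimal predictors under every full-support prior.

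## 1 Introduction

A voting rule specifies what a group should decide once every member has voted. Pollsters, and groups with low turnout, see only some of the votes. The usual remedy is to run the same rule on the votes at hand and hope that it returns the outcome of the full election.

Micha and Shah [2020] pointed out that this is a choice. In their framework, a rule $f$ is applied to $n$ votes, and a possibly different rule $g$ tries to predict its outcome from $k$ of them. In their experiments, the harmonic rule sometimes outperformed the choice $g=f$. This paper studies one of the questions they raised: *for which rules is $g=f$ optimal?* They proved that plurality and veto are their own best worst-case predictors among positional scoring rules. For votes drawn from a prior, their theorems cover two alternatives.

We call a rule *self-predicting* if no predictor of any kind does better than the rule itself. Under such a rule, the leader of a poll is always a most likely winner of the election. Do STV and the Condorcet methods have this property? What changes if the outcome is a ranking or a committee? Can a rule have the property whatever the prior is?

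### Our Results

Throughout, rules are anonymous, ties are broken uniformly at random, the number $m$ of alternatives is fixed, and votes are i.i.d. from a prior with full support.

In Section 3, we require optimality for all $k\le n$ under impartial culture. Among neutral, monotone, unanimous, decisive and continuous rules, exactly the positional scoring rules predict their own winners optimally (Theorem 1). The same holds for rules that return an ordering, when each pairwise comparison is to be predicted (Theorem 2). These characterizations of scoring rules do not assume reinforcement.

In Section 4, we allow any finite outcome set and any prior, and require optimality in the limit where $k$ is a constant fraction of $n$. We drop all five axioms and assume only *responsiveness*: different outcomes must carry different information about a single vote. The self-predicting rules are then exactly those that are asymptotically *reflection rules* (Theorem 3). Such a rule gives each outcome an additive score, and the score functions form one orbit of a finite reflection group. Both the additivity and the symmetry are conclusions of the theorem.

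In Section 5, we turn to familiar rules with $m\ge3$, without assuming responsiveness. Under impartial culture, STV predicts itself with a constant loss of accuracy, and so does any Condorcet-consistent rule predicting any Condorcet-consistent rule (Theorem 4). Among positional scoring rules, only plurality and veto are asymptotically self-predicting under all priors (Theorem 5). Both results hold for winners and for entire rankings.

### Related Work

Dey and Bhattacharyya [2015] bound the number of samples needed to find a winner who has a large margin of victory. Our question matters in close elections, where every predictor errs with constant probability. Iceland, Kahng, and Saber [2024] ask whether STV is its own best predictor. They find that it can predict itself poorly in the worst case, that other rules can do better on synthetic data, and that it does well on real data. Rosenman and Liang [2026] study Bayesian winning probabilities in STV polls.

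Smith [1973], Young [1975] and Myerson [1995] characterize scoring rules through reinforcement. Conitzer and Sandholm [2005] and Azari Soufiani, Parkes, and Xia [2014] view voting rules as estimators of an external ground truth. In our setting the rule defines its own target, so self-prediction is a fixed-point condition.

Work on noise stability asks which rule is the most predictable or the most stable (Mossel 2010; Heilman 2022). Technically closest to us are Heilman, Mossel, and Neeman [2016], who show that a maximally stable flat Gaussian partition must be centered and have equal volumes. Our Lemma 4 starts from their idea of analytic continuation along a boundary. Partitions determined by their own Gaussian centroids appear in Khot and Naor [2009]. It is classical that a heat flow vanishing on a hyperplane at all times has odd initial data, and reflection groups arise in a related problem on circular means (Agranovsky and Quinto 1996). Our proof that reflection rules are self-predicting is a reflection argument of the kind used by Eaton and Perlman [1977].

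## 2 Preliminaries

Let $A$ be a set of $m\ge2$ alternatives. A *vote* $\sigma$ is a ranking of $A$, and $\sigma(a)$ is the position of $a$ in it. A *profile* is a finite multiset of votes, and we write unions of profiles additively.

A *voting rule* $f$ maps each nonempty profile to a nonempty subset of a finite set $O$ of outcomes, one of which is selected uniformly at random. We write $f_o(\vec\pi)$ for the probability that $o$ is selected. A *winner rule* has $O=A$, and the outcomes of a *ranking rule* are the rankings of $A$.

A *positional scoring rule* has a vector $s_1\ge\dots\ge s_m$ with $s_1>s_m$, and vote $\sigma$ gives $s_{\sigma(a)}$ points to $a$. The rule returns the alternatives with the highest total or, as a ranking rule, the rankings sorted by total. Plurality has $s_2=s_m$ and veto has $s_1=s_{m-1}$.

Votes are i.i.d. from a prior $\mathcal D$ with full support. *Impartial culture* is the uniform prior. A predictor $g$ sees a uniformly random $k$ of the $n$ votes, and succeeds if it selects the outcome that $f$ selects on all $n$. Ties are broken independently. Micha and Shah instead require the predicted set to refine the true set. The two conventions agree in the limit when ties have vanishing probability.

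Given a sample $\vec\pi$ of $k$ votes, the *forecast* for outcome $o$ is
$$P_o^n(\vec\pi)=\mathbb E_{\vec\omega\sim\mathcal D^{n-k}}\big[f_o(\vec\pi+\vec\omega)\big].$$
An optimal predictor maximizes the forecast. The accuracy lost by using $g$ is therefore
$$\mathrm{reg}_{k,n}(f,g)=\mathbb E_{\vec\pi\sim\mathcal D^k}\Big[\max_oP^n_o(\vec\pi)-\sum_og_o(\vec\pi)P^n_o(\vec\pi)\Big].$$
We call $f$ *self-predicting* if $\mathrm{reg}_{k,n}(f,f)=0$ for all $1\le k\le n$. Equivalently,
$$f(\vec\pi)\subseteq\arg\max_oP^n_o(\vec\pi)\quad\text{for all nonempty }\vec\pi\text{ and all }n\ge|\vec\pi|.\tag{1}$$
We call $f$ *asymptotically self-predicting* if $\mathrm{reg}_{k,n}(f,f)\to0$ whenever $n\to\infty$ and $k/n\to\alpha\in(0,1)$.

## 3 Exact Self-Prediction

In this section, $\mathcal D$ is impartial culture. Let $\vec u$ be the profile containing each ranking once. *Raising* $a$ in a vote means moving it up while keeping the order of the other alternatives. When $a$ is fixed, $\vec\pi^\uparrow$ denotes $\vec\pi$ with $a$ raised to the top of every vote.

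### Predicting the Winner

A winner rule $f$ is:

- *neutral* if it commutes with relabeling the alternatives;
- *monotone* if raising $a$ never decreases $f_a$;
- *unanimous* if an alternative ranked first in every vote is among the winners;
- *decisive* if, for every $t$, some profile $t\vec u+N\sigma$ does not produce a tie among all alternatives;
- *continuous* if, for all $\vec\pi,\vec\pi'$, we have $f(N\vec\pi+\vec\pi')\subseteq f(\vec\pi)$ for large $N$.

**Theorem 1.** *Let $f$ be a neutral, monotone, unanimous and decisive winner rule that is self-predicting under impartial culture. Then there is a positional scoring rule $f_{\vec s}$ with $f(\vec\pi)\subseteq f_{\vec s}(\vec\pi)$ for all $\vec\pi$. If $f$ is also continuous, then $f=f_{\vec s}$. Conversely, every positional scoring rule has all six properties.*

The proof rescales the forecasts and lets $n\to\infty$. The first lemma will show that the limit grows at most linearly in the sample size. The second shows that it is then additive.

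**Lemma 1.** *Let $\phi$ map profiles to $[0,1]$ and never decrease when $a$ is raised. Let $P^n$ be its forecast, and let $\delta_n=\max_\sigma(P^n(\sigma^\uparrow)-P^n(\sigma))$. Suppose $n\to\infty$ along a sequence on which $\delta_n\ge n^{-O(1)}$. Then every fixed profile $\vec\pi$ of $k$ votes satisfies*
$$P^n(\vec\pi^\uparrow)-P^n(\vec\pi)\le(k+o(1))\,\delta_n.$$

*Proof.* Raise $a$ in one vote $\sigma$ at a time. Each step contributes $\mathbb E[\Delta(\vec\pi'+\vec\omega)]$, where $\vec\pi'$ is a fixed profile of $k-1$ votes and
$$\Delta(\vec\zeta)=\phi(\sigma^\uparrow+\vec\zeta)-\phi(\sigma+\vec\zeta)\in[0,1].$$
Let $M=n-1$. If $\vec\zeta$ consists of $M$ uniform votes, then $\mathbb E[\Delta(\vec\zeta)]\le\delta_n$. The likelihood ratio of $\vec\pi'+\vec\omega$ to this distribution, at a profile $\vec\zeta$, is
$$(m!)^{k-1}\,\frac{\prod_\tau(\zeta_\tau)_{\pi'_\tau}}{(M)_{k-1}}.$$
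Here $\zeta_\tau$ and $\pi'_\tau$ count the copies of ranking $\tau$, and $(x)_j$ is a falling factorial. The ratio never exceeds $(m!)^{k-1}$. It is at most $1+o(1)$ if $\zeta_\tau\le M/m!+M^{2/3}$ for all $\tau$. By Hoeffding's inequality, this condition fails with probability at most $m!\,e^{-2M^{1/3}}=o(\delta_n)$. So each step contributes at most $(1+o(1))\delta_n$. □

**Lemma 2.** *Let $h$ be a real function on profiles with $h(\vec\pi)=\mathbb E_\sigma[h(\vec\pi+\sigma)]$ and $|h(\vec\pi)|\le C|\vec\pi|$ for all $\vec\pi$, including the empty profile. Then $h(\sigma_1,\dots,\sigma_k)=\sum_ih(\sigma_i)$.*

*Proof.* We use the decomposition of Hoeffding [1948]. Writing $\sigma_J=(\sigma_i)_{i\in J}$, let
$$h^{(j)}(\sigma_1,\dots,\sigma_j)=\sum_{J\subseteq[j]}(-1)^{j-|J|}h(\sigma_J).$$
By Möbius inversion, $h(\sigma_1,\dots,\sigma_k)=\sum_{J\subseteq[k]}h^{(|J|)}(\sigma_J)$. The averaging property gives $h^{(j)}$ mean zero in each argument, so these summands are orthogonal under uniform votes. Hence, for all $k$,
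$$\sum_j\binom kj\,\mathbb E\big[(h^{(j)})^2\big]\le C^2k^2.$$
This forces $h^{(j)}=0$ for $j\ge3$. Now $h(k\sigma)=\binom k2h^{(2)}(\sigma,\sigma)+O(k)$, so $h^{(2)}(\sigma,\sigma)=0$. Then $h(k\sigma+k\tau)=k^2h^{(2)}(\sigma,\tau)+O(k)$, so $h^{(2)}=0$. Since $h^{(0)}=0$, only the terms with $|J|=1$ remain. □

*Proof of Theorem 1.* We start with the converse. Scoring rules clearly satisfy the five axioms. Let $\theta_a(x)$ be the probability that $a$ is selected when the vector of total scores is $x$. It is nondecreasing in $x_a$ and nonincreasing in the other coordinates. Let $x$ and $Z$ be the totals of the observed and unobserved votes. Suppose $x_a\ge x_b$, and let $x'$ be $x$ with these two coordinates exchanged. The coordinates of $Z$ are exchangeable, so
$$P^n_b(\vec\pi)=\mathbb E[\theta_a(x'+Z)]\le\mathbb E[\theta_a(x+Z)]=P^n_a(\vec\pi).$$
This proves (1). Now let $f$ be as in the first part of the theorem.

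**Step 1: One vote breaks a perfect tie.** By neutrality, $f_a(t\vec u+N\sigma)$ and $P^n_a(t\vec u+\sigma)$ depend on $a$ and $\sigma$ only through $\sigma(a)$. Suppose that $f(t\vec u+\sigma)=A$ for some $t$. By (1), all positions then have the same forecast. Thus, for every $a$ and $\sigma$, and any number of unobserved votes,
$$\mathbb E\big[f_a(t\vec u+\sigma^\uparrow+\vec\omega)-f_a(t\vec u+\sigma+\vec\omega)\big]=0.$$
By monotonicity the difference is nonnegative, so it vanishes for every $\vec\omega$. Hence $f_a(t\vec u+\vec\pi)$ is unchanged when $a$ is moved within the votes of $\vec\pi$. In particular, $f_a(t\vec u+N\sigma)$ does not depend on $\sigma(a)$. All alternatives then tie for every $N$, contradicting decisiveness.

So $f(t\vec u+\sigma)\ne A$. By monotonicity, the last alternative of $\sigma$ has probability $0$ and the first has probability at least $1/m$. Let $n=t\,m!+1$. The profile $t\vec u$ is the most likely of at most $n^{m!}$ profiles of its size. Therefore the quantity $\delta_n$ of Lemma 1, for $\phi=f_a$, is at least $n^{-m!}/m$. By neutrality it is the same for all $a$.

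**Step 2: The rescaled forecasts converge.** For these values of $n$, let $h^n_a=(P^n_a-1/m)/\delta_n$, so that $\sum_ah_a^n=0$. Fix a profile $\vec\pi$ of $k$ votes. Unanimity and (1) give $h^n_a(\vec\pi^\uparrow)\ge0$. Lemma 1 then gives $h_a^n(\vec\pi)\ge-k-o(1)$. This holds for every $a$, so $|h^n_a(\vec\pi)|\le mk+o(1)$.

There are countably many profiles, so along a subsequence each $h^n_a$ converges pointwise to some $h_a$. Forecasts satisfy $P^n_a(\vec\pi)=\mathbb E_\sigma[P^n_a(\vec\pi+\sigma)]$ for $|\vec\pi|<n$. Hence Lemma 2 applies, and $h_a$ is additive.

**Step 3: The limit is a scoring rule.** By neutrality, $h_a(\sigma)=s_{\sigma(a)}$ for some vector $\vec s$. Monotonicity makes $\vec s$ nonincreasing, and our normalization gives $s_1-s_m=1$. Passing to the limit in (1) yields $f(\vec\pi)\subseteq\arg\max_ah_a(\vec\pi)=f_{\vec s}(\vec\pi)$.

Finally, suppose $f$ is continuous and $b\in f_{\vec s}(\vec\pi)$. Let $\vec\pi'$ consist of all rankings with $b$ first. Then $f_{\vec s}$, and hence $f$, returns only $b$ on $N\vec\pi+\vec\pi'$ for every $N$. Continuity gives $b\in f(\vec\pi)$. □

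Decisiveness cannot be dropped from the first statement. The rule that returns every alternative ranked first by some voter is neutral, monotone, unanimous and self-predicting, but it refines no scoring rule.

### Predicting the Order of Each Pair

Now let $f$ return a weak order of $A$. Let $f_{ab}$ be $1$, $1/2$ or $0$ according to whether $a$ is above, tied with, or below $b$. Neutrality and decisiveness are defined as before. Monotonicity now means that raising $a$ never decreases $f_{ab}$. Unanimity means that $f_{ab}\ge1/2$ if all votes rank $a$ first. Continuity means that $f_{ab}(\vec\pi)=1$ implies $f_{ab}(N\vec\pi+\vec\pi')=1$ for large $N$. We call $f$ *pairwise self-predicting* if each two-outcome rule $(f_{ab},f_{ba})$ is self-predicting.

**Theorem 2.** *A neutral, monotone, unanimous, decisive and continuous rule returning weak orders is pairwise self-predicting under impartial culture if and only if it orders the alternatives by a positional score.*

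*Proof.* The exchange argument above proves the "if" direction. For the other direction, we follow the same three steps.

Suppose a function $\sigma\mapsto f_{ab}(t\vec u+N\sigma)$ is invariant under moving $a$. Then it equals $1/2$, because by neutrality its values with $a$ just above and just below $b$ sum to $1$. Suppose this invariance holds for some $t$ and $N=1$. By (1), the forecast $P^n_{ab}(t\vec u+\sigma)$ is always $1/2$. As in Step 1, the invariance then holds for every $N$, contradicting decisiveness. Hence Lemma 1 applies to $\phi=f_{ab}$, with $\delta_n\ge n^{-m!}/2$ for $n=t\,m!+1$.

As in Step 2, the functions $(P^n_{ab}-1/2)/\delta_n$ converge along a subsequence to additive functions $h_{ab}=-h_{ba}$. Let $z_{ab}$ be the restriction of $h_{ab}$ to single votes. It is nonzero, has mean zero, and does not decrease when $a$ is raised. By (1), $h_{ab}(\vec\pi)>0$ implies $f_{ab}(\vec\pi)=1$.

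By transitivity, no profile makes $h_{ab},h_{bc},h_{ca}$ all positive. Adding $\vec u$ changes none of them, so no signed integer combination of votes does, and hence no real combination does. By Gordan's theorem of the alternative, a nontrivial nonnegative combination of $z_{ab},z_{bc},z_{ca}$ vanishes. Averaging over the cyclic relabelings of $a,b,c$ gives $z_{ab}+z_{bc}+z_{ca}=0$.

It follows that $z_{ab}=y_a-y_b$, where $y_a=\frac1m\sum_{c\ne a}z_{ac}$. By neutrality and monotonicity, $y_a(\sigma)=s_{\sigma(a)}$ for a nonincreasing, nonconstant $\vec s$. So a higher score implies a higher place. If $a$ were placed above $b$ with equal scores, adding a vote with $b$ first and $a$ last to many copies of the profile would contradict continuity. □

## 4 Self-Prediction in Large Elections

We now allow any finite outcome set $O$ and any full-support prior $\mathcal D$. Let $V$ be the space of real functions on votes with mean zero under $\mathcal D$, with inner product $\langle y,z\rangle=\mathbb E_{\mathcal D}[y(\sigma)z(\sigma)]$.

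Take distinct vectors $z_o\in V$, indexed by a nonempty set $L\subseteq O$. They define the rule that returns the outcomes $o\in L$ maximizing $\sum_iz_o(\sigma_i)$. We call it a *reflection rule* if $\{z_o:o\in L\}$ is an orbit of a finite group generated by orthogonal reflections of $V$.

For an example, take impartial culture and a scoring vector with mean $\bar s$. Let $y_a(\sigma)=s_{\sigma(a)}-\bar s$. Exchanging the first and last alternatives of a vote shows that $\sum_at_ay_a=0$ only if all $t_a$ are equal, so the $y_a$ are affinely independent. The reflection with normal $y_a-y_b$ exchanges $y_a$ and $y_b$ and fixes every other $y_c$. Under the resulting group:

- the orbit of $y_a$ gives the winner;
- the orbit of $\sum_{a\in S}y_a$ gives the top $|S|$ alternatives;
- the orbit of $\sum_a(m-\tau(a))y_a$ gives the entire ranking.

Another example under impartial culture is the modal ranking rule (Caragiannis, Procaccia, and Shah 2014), whose score functions form a regular simplex with $m!$ vertices.

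Call an outcome *live* if its probability under $f$ stays bounded away from zero as $n\to\infty$. We say that $f$ is *responsive* if:

1. the probability of every outcome that is not live tends to zero; and
2. for any two live outcomes, the distributions of a given voter's vote conditioned on each of them are at total variation distance $\Omega(1/\sqrt n)$.

Every rule that maximizes a sum of per-vote scores, with distinct score functions for distinct outcomes, is responsive. Indeed, its regions in the Gaussian limit below are convex with disjoint interiors, so their means differ. A neutral monotone winner rule is responsive under impartial culture exactly when moving $a$ from last to first in one vote raises its chance of winning by $\Omega(1/\sqrt n)$.

**Theorem 3.** *Let $f$ be responsive under a full-support prior $\mathcal D$. Then $f$ is asymptotically self-predicting if and only if there are reflection rules $g^{(1)},g^{(2)},\dots$ such that*
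$$\Pr_{\vec\pi\sim\mathcal D^k}\big[f(\vec\pi)\ne g^{(n)}(\vec\pi)\big]\to0$$
*whenever $n\to\infty$ and $k/n\to\alpha\in(0,1]$. The "if" direction does not require responsiveness.*

The dependence of $g^{(n)}$ on $n$ accommodates, for instance, a scoring vector that drifts slowly with the number of voters.

### The Gaussian Limit

Let $\xi(\sigma)\in V$ be the vector with $\langle z,\xi(\sigma)\rangle=z(\sigma)$ for all $z\in V$. Under $\mathcal D$ it has mean zero and identity covariance. We represent a profile of $n$ votes by $X=n^{-1/2}\sum_i\xi(\sigma_i)$.

The vectors $\xi(\sigma)$ are affinely independent, and their differences generate a full-rank lattice in $V$. Let $Q$ be a fundamental parallelepiped of this lattice. The *lift* $F_n$ of $f$ maps $V$ to probability vectors over $O$. On the cell $X+Q/\sqrt n$ of a profile, it equals the probability vector of $f$ on that profile. Elsewhere it is an arbitrary constant. We write $G_k$ for the lifts of $g$.

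Let $\gamma$ be the standard Gaussian measure on $V$. For $0<\rho<1$, define
$$T_\rho F(x)=\mathbb E_{Z\sim\gamma}\,F\big(\rho x+\sqrt{1-\rho^2}\,Z\big),$$
$$\mathcal R_\rho(F,G)=\int\Big(\max_oT_\rho F_o-\sum_oG_o\,T_\rho F_o\Big)d\gamma.$$
The operator $T_\rho$ multiplies the degree-$j$ Hermite component by $\rho^j$ (O'Donnell 2014, Chapter 11). So it is injective on $L^2(\gamma)$. Moreover, with $p_o(F)=\int F_o\,d\gamma$ and $z_o(F)=\int xF_o(x)\,d\gamma$,
$$\big\|T_\rho F_o-p_o(F)-\rho\langle z_o(F),\cdot\rangle\big\|_2\le\rho^2.\tag{2}$$
Limits of lifts are weak limits in $L^2(\gamma)$ unless stated otherwise. Every sequence of lifts has a convergent subsequence, and the limit again takes probability vectors as values.

**Lemma 3.** *Let $n\to\infty$ and $k/n\to\alpha\in(0,1)$. Then $\mathrm{reg}_{k,n}(f,g)=\mathcal R_{\sqrt{k/n}}(F_n,G_k)+o(1)$, uniformly over $f$ and $g$. If also $F_n\to F$ and $G_k\to G$, then the regret tends to $\mathcal R_{\sqrt\alpha}(F,G)$.*

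*Proof.* Let $\Theta$ be uniform on $Q$. By the local central limit theorem for the multinomial distribution, $X+\Theta/\sqrt n$ converges to $\gamma$ in total variation.

Put $\rho=\sqrt{k/n}$. The full profile is represented by $\rho X'+\sqrt{1-\rho^2}X''$, where $X'$ and $X''$ represent the observed and unobserved votes. Adding $\Theta/\sqrt{n-k}$ to $X''$ keeps this point in the same cell. So the forecast is $T_\rho F_n(X')+o(1)$, uniformly. The functions $T_\rho F_n$ are uniformly Lipschitz. We may therefore replace $X'$ by $X'+\Theta/\sqrt k$, and then by a Gaussian. This proves the first claim.

For fixed $x$, $T_\rho F_n(x)$ integrates $F_n$ against a bounded density that depends continuously on $\rho$ in $L^1(\gamma)$. Hence $T_\rho F_n\to T_{\sqrt\alpha}F$ pointwise, and in $L^2(\gamma)$ by dominated convergence. This proves the second claim. □

Let $H=\nu^\perp$ for a unit vector $\nu$. We say that $G$ has a *wall* between distinct outcomes $o$ and $o'$ in $H$ if, in some ball centered on $H$, we have $G_o=1$ on one side of $H$ and $G_{o'}=1$ on the other. The next lemma shows that one small wall of an optimal predictor constrains the target rule everywhere.

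**Lemma 4.** *Suppose $\mathcal R_\rho(F,G)=0$ and $G$ has a wall between $o$ and $o'$ in $H$. Let $\psi=F_o-F_{o'}$. Then, for almost every $y\in H$,*
$$\int_{\mathbb R}\psi(y+t\nu)\,e^{-t^2/(2(1-\rho^2))}\,dt=0.\tag{3}$$
*If $F$ is the indicator of a partition into closed convex cones, then the reflection in $H$ exchanges the cones of $o$ and $o'$.*

*Proof.* At almost every point, $G$ is supported on the maximizers of $T_\rho F$. So $T_\rho\psi$ is nonnegative on one side of the wall and nonpositive on the other. It thus vanishes on an open subset of $H$. As a Gaussian convolution of a bounded function, it is real analytic, so it vanishes on all of $H$.

Up to a constant factor, the restriction of $T_\rho\psi$ to $H$ is obtained by applying the operator $T_\rho$ of the space $H$ to the left side of (3). Injectivity gives (3).

For a partition into cones, $\psi$ is invariant under positive scaling. Rescaling $y$ and $t$ in (3) shows that, for almost every $y\in H$ and all rational $\mu>0$,
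$$\int_0^\infty\big(\psi(y+t\nu)+\psi(y-t\nu)\big)e^{-\mu t^2}dt=0.$$
By continuity in $\mu$ and uniqueness of the Laplace transform, $\psi(y-t\nu)=-\psi(y+t\nu)$ almost everywhere. So the reflection exchanges the cone where $\psi=1$ with the cone where $\psi=-1$. □

### Proof of the Characterization

*Proof of Theorem 3.* Given distinct vectors $(z_o)_{o\in L}$, let $C_o$ be the cone of points $x$ at which $\langle z_o,x\rangle$ is largest. The lift of the associated rule differs from the indicator of this partition only within distance $O(n^{-1/2})$ of at most $|O|^2$ hyperplanes, and outside the cells of profiles. These sets have vanishing measure, uniformly in the vectors. So the condition in the theorem says that $F_k$ is $o(1)$-close in $L^1(\gamma)$ to the partition of $g^{(n)}$.

*The "if" direction.* The functional $\mathcal R_\rho$ is Lipschitz in $L^1(\gamma)$, uniformly in $\rho$. By Lemma 3, it suffices to show that the partition $F$ of a reflection rule has $\mathcal R_\rho(F,F)=0$.

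Let $W$ be its group, and let $x$ lie on no reflecting hyperplane. Suppose the hyperplane of a reflection $R\in W$ strictly separates $z_o$ from $x$, and let $z_{o'}=Rz_o$. Then $\langle z_{o'},x\rangle>\langle z_o,x\rangle$. Also, $C_{o'}=RC_o$ lies on the same side as $x$. The Gaussian density centered at $\rho x$ is larger at each point of that side than at its mirror image, so $T_\rho F_{o'}(x)>T_\rho F_o(x)$.

Thus, if $o$ maximizes either $\langle z_o,x\rangle$ or $T_\rho F_o(x)$, then $z_o$ lies in the closed chamber of $W$ containing $x$. A closed chamber of a finite reflection group meets each orbit exactly once (Humphreys 1990, Section 1.12). So the two maximizers coincide, as required.

*The "only if" direction.* Let $L$ be the set of live outcomes. Every limit $F$ of lifts of $f$ has $F_o=0$ for $o\notin L$. By anonymity, the mean of $X$ conditioned on outcome $o$ is $\sqrt n$ times the conditional mean of $\xi(\sigma_1)$. The latter is a fixed injective affine function of the conditional distribution of $\sigma_1$. Since $X$ has bounded second moments, the conditional means of $X$ pass to the limit. Responsiveness therefore gives a constant $\kappa>0$ such that every limit $F$ satisfies
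$$p_o(F)\ge\kappa\quad\text{and}\quad\left\|\frac{z_o(F)}{p_o(F)}-\frac{z_{o'}(F)}{p_{o'}(F)}\right\|\ge\kappa\tag{4}$$
for all $o\in L$ and $o'\in L\setminus\{o\}$.

**Step 1: Live outcomes are equally likely.** Let $F_{n_j}\to F$. For an integer $\ell\ge2$, let $G$ be a subsequential limit of $F_{\lfloor n_j/\ell\rfloor}$. By Lemma 3, $\mathcal R_\rho(F,G)=0$ for $\rho=\ell^{-1/2}$. By (2),
$$\sum_{o\in L}p_o(G)\Big(\max_{o'}p_{o'}(F)-p_o(F)\Big)=O(\rho).$$
Since $p_o(G)\ge\kappa$ and $\ell$ is arbitrary, $p_o(F)=1/|L|$ for all $o\in L$.

**Step 2: The rule is additive in the limit.** Let $n_j\to\infty$ and $k_j/n_j\to\alpha\in(0,1]$. Pass to a subsequence on which $F_{k_j}\to F^0$ and $F_{\ell n_j}\to F^\ell$ for every integer $\ell\ge1$. The vectors $z_o(F^\ell)$ are bounded, so they converge to some $z_o$ along a sequence $\ell\to\infty$. By Step 1 and (4), the $z_o$ with $o\in L$ are distinct.

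Fix $i\ge0$. For large $\ell$, Lemma 3 gives $\mathcal R_\rho(F^\ell,F^i)=0$, where $\rho\to0$ as $\ell\to\infty$. Substitute (2). The constant terms cancel by Step 1. Dividing by $\rho$ and taking the limit gives
$$\int\Big(\max_{o\in L}\langle z_o,x\rangle-\sum_{o\in L}F^i_o(x)\langle z_o,x\rangle\Big)d\gamma=0.$$
The maximizer is almost everywhere unique. So every $F^i$ is the indicator of the same partition $(C_o)_{o\in L}$. In particular, each cone has positive measure, and $z_o=\int_{C_o}x\,d\gamma$.

**Step 3: The walls generate a finite group.** The cones form the normal fan of the polytope with vertices $z_o$. So each facet of a cone is shared with exactly one other cone, and the resulting adjacency graph is connected. Since $\mathcal R_{1/\sqrt2}(F^2,F^1)=0$, Lemma 4 shows that the neighbor of a cone $C$ across a facet $\Phi$ is its mirror image $R_\Phi C$.

Let $R$ be one of these reflections. It maps at least one cone of the partition to another. Suppose it maps $C$ to a cone $C'$ of the partition. Then it maps each neighbor $R_\Phi C$ to $R_{R\Phi}C'$, which is a neighbor of $C'$. By connectivity, $R$ permutes all the cones.

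The group $W$ generated by these reflections therefore permutes the cones, and does so transitively. Since $\gamma$ is invariant under orthogonal maps, $W$ also permutes the vectors $z_o$ transitively. The normals of its generators are differences of these vectors, so $W$ fixes the orthogonal complement of their span. An element of $W$ is thus determined by its permutation of $L$. Hence $W$ is finite, and $(C_o)$ is the partition of a reflection rule.

Weak convergence of lifts to the indicator of a partition implies $L^1$ convergence, since the distance equals $2(1-\sum_o\int_{C_o}F_{n,o}\,d\gamma)$. So every sequence with $k/n\to\alpha\in(0,1]$ has a subsequence on which $F_k$ and $F_n$ converge in $L^1$ to the partition of one reflection rule. It remains to choose $g^{(n)}$ as a reflection rule whose partition is closest to $F_n$, up to an additive $1/n$. □

Responsiveness cannot simply be omitted. For orthonormal $y,z\in V$, consider the two-outcome rule given by the sign of $\langle y,X\rangle\langle z,X\rangle$. It is asymptotically self-predicting, because $T_\rho$ preserves the sign of each factor. It is not close to any reflection rule.

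## 5 Consequences for Familiar Rules

### Condorcet-Consistent Rules and STV

A winner rule is *Condorcet-consistent* if it returns only the Condorcet winner whenever there is one. A ranking rule is Condorcet-consistent if it returns only the majority ranking whenever the strict majority relation is a linear order. STV repeatedly eliminates an alternative with the fewest first places, and ranks the alternatives in reverse order of elimination.

**Theorem 4.** *Fix $m\ge3$ and $\alpha\in(0,1)$, and assume impartial culture. There are $\kappa>0$ and $n_0$ such that $\mathrm{reg}_{\lfloor\alpha n\rfloor,n}(f,g)\ge\kappa$ for all $n\ge n_0$, whenever $f$ and $g$ are both Condorcet-consistent or both STV. This holds for winner rules and for ranking rules. The Condorcet part also holds, with constants depending on the prior, for every full-support prior under which all pairwise comparisons are tied in expectation.*

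*Proof.* Otherwise, there is a sequence of such pairs with $n\to\infty$ and regret tending to zero. By Lemma 3, their lifts have limits $F,G$ with $\mathcal R_{\sqrt\alpha}(F,G)=0$. If the rules always return a given outcome on an open cone, then so do the limits.

Let $x_{ab}(\sigma)$ be $1$ if $\sigma$ ranks $a$ above $b$, and $-1$ otherwise. This is a unit vector in $V$, and $\sqrt n\langle x_{ab},X\rangle$ is the majority margin of $a$ over $b$. In each case we will find $\nu=x_{ab}$, a vector $w$ with $r=\langle w,\nu\rangle>0$, and distinct outcomes $o,o',o''$ with two properties:

(a) $G$ has a wall between $o$ and $o'$ in $\nu^\perp$.

(b) On an open cone containing some $v\perp\nu,w$, we have $F_o=1$ where $\langle\nu,x\rangle$ and $\langle w,x\rangle$ are both positive, and $F_{o''}=1$ where both are negative.

These properties contradict Lemma 4. Indeed, fix a small $\varepsilon$ and then a large $\lambda$. For $y\in\nu^\perp$ within distance $\varepsilon$ of $\lambda v$, the points $y+t\nu$ with $|t|\le1/\varepsilon$ lie in the cone, and $\langle w,y+t\nu\rangle=rt+O(\varepsilon)$. Hence, for a constant $C$, the function $\psi(y+t\nu)$ equals $1$ on $(C\varepsilon,1/\varepsilon)$ and $0$ on $(-1/\varepsilon,-C\varepsilon)$. As $|\psi|\le1$, the integral in (3) is positive for an open set of $y$.

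For the Condorcet cases, note that every vote satisfies
$$x_{ab}x_{ac}+x_{ba}x_{bc}+x_{ca}x_{cb}=1.$$
So we can label three alternatives such that $\langle x_{ab},x_{ac}\rangle>0$, and take $w=x_{ac}$. The $\binom m2$ pairwise functions are linearly independent, because an adjacent swap changes exactly one of them. We may therefore prescribe the margins of a point of $V$ freely.

**Case 1: Condorcet winners.** Take $(o,o',o'')=(a,b,c)$. For (a), use a point at which $a$ and $b$ tie and beat all other alternatives. For (b), choose $v$ at which $a$ ties with $b$ and with $c$, $c$ beats $b$, and $a$ and $c$ beat all remaining alternatives.

**Case 2: Condorcet rankings.** Let $o,o',o''$ begin with $abc$, $bac$ and $bca$, followed by a common order of the rest. Choose $v$ at which $a$ ties with $b$ and with $c$, and all other margins strictly agree with $o$. This gives (b). The wall in (a) lies near $v$, where $\langle w,x\rangle>0$.

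**Case 3: STV.** Let $w(\sigma)$ be $1$, $0$ or $-1$ according to whether $a$, $b$ or $c$ comes first among these three. Then $r=1/3$. Consider ten votes, with the remaining alternatives $d_1,\dots,d_{m-3}$ at the bottom:

| Votes | Ranking |
|---|---|
| 4 | $b\succ a\succ c$ |
| 3 | $a\succ c\succ b$ |
| 2 | $c\succ a\succ b$ |
| 1 | $c\succ b\succ a$ |

Take $4m$ copies of this profile and, for each $j$, another $j$ copies with $d_j$ raised to the top. STV eliminates $d_1,\dots,d_{m-3}$ in this order, without ties. Then $b$ leads, while $a$ and $c$ tie. In pairwise comparisons, $a$ ties with $b$, and $c$ beats $b$.

Let $v$ be the sum of $\xi(\sigma)$ over these votes. Under impartial culture, every comparison made by STV is the sign of a linear function of $X$. So near $v$, the ranking begins with $abc$ or $bac$ if $\langle w,x\rangle>0$, according to the sign of $\langle\nu,x\rangle$. It begins with $cba$ if $\langle w,x\rangle<0$. This gives (a) and (b), both for rankings and for winners. □

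Kemeny's rule is neutral and maximizes an additive score over rankings. Theorem 4 thus shows that additivity and neutrality cannot replace the reflection condition in Theorem 3.

### Predicting Without Knowing the Prior

The geometry of $V$ depends on the prior, so a reflection rule for one prior need not be one for another. Asking for optimality under all priors singles out the same two rules that are exceptional in the worst-case analysis of Micha and Shah.

**Theorem 5.** *Let $m\ge3$. A positional scoring rule is asymptotically self-predicting under every full-support prior if and only if it is plurality or veto. This holds for winner rules and for ranking rules.*

*Proof.* Consider plurality. Let $p_a$ be the probability that a vote ranks $a$ first, and let $y_a=\mathbf 1[\sigma(a)=1]-p_a$. With probability tending to $1$, alternatives with different values of $p_a$ are ordered by those values. If $p_a=p_b$, then $\|y_a\|=\|y_b\|$, and
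$$\langle y_a-y_b,y_c\rangle=(p_b-p_a)p_c=0\quad\text{for }c\ne a,b.$$
So the reflection with normal $y_a-y_b$ exchanges $y_a$ and $y_b$ and fixes the other $y_c$. As in the example of Section 4, plurality agrees with a reflection rule with probability tending to $1$. The group permutes alternatives with equal values of $p_a$. Theorem 3 now applies. For veto, use last places and reverse the signs.

For the converse, take any other scoring vector and let $y_a(\sigma)=s_{\sigma(a)}-\bar s$. Fix three alternatives and put
$$q=(y_a-y_b)^2-(y_a-y_c)^2=(y_c-y_b)(2y_a-y_b-y_c).$$
We claim that $q$ is not in the span of the constants and the functions $y_d$, $d\in A$. Suppose it is. Since $q$ changes sign when $b$ and $c$ are exchanged, $q=\lambda(y_c-y_b)$ for some $\lambda$. Thus $2s_i-s_j-s_l=\lambda$ for all distinct positions $i,j,l$ with $s_j\ne s_l$.

Taking $(j,l)=(1,m)$ gives $s_2=\dots=s_{m-1}$. As the rule is neither plurality nor veto, $s_1>s_2>s_m$. Taking $(i,j,l)=(1,2,m)$ and $(m,1,2)$ now gives $s_1=s_m$, a contradiction.

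Let $\eta\ne0$ be the component of $q$ orthogonal to that span under the uniform prior. For small $\varepsilon>0$, $\mathcal D(\sigma)=(1+\varepsilon\eta(\sigma))/m!$ is a full-support prior. Under it, every $y_d$ has mean zero and $q$ has positive mean. Hence $\|y_a-y_b\|>\|y_a-y_c\|$ in $V$.

Under $\mathcal D$, the lifts of the rule converge to a partition into convex cones. If the rule were asymptotically self-predicting, Lemmas 3 and 4 would make adjacent cones mirror images. Consider a face of codimension two on which $a,b,c$ tie at the top. It exists because the $y_d$ are affinely independent. All cones around this face would have equal dihedral angles.

For rankings, these dihedral angles are the angles of the triangle $y_ay_by_c$. For winners, they are the supplements of those angles. In both cases the triangle would be equilateral, a contradiction. □

## 6 Discussion

Micha and Shah observed the harmonic rule outperforming other scoring rules at predicting their own rankings from small samples. Theorem 3 shows that, under impartial culture, no such advantage survives as $k$ and $n$ grow proportionally. For STV and Condorcet-consistent rules, Theorem 4 shows that some other predictor keeps an advantage in arbitrarily large elections.

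Several questions remain. The constant in Theorem 4 comes from compactness, and we do not know its size or how it depends on $m$. We have not classified the self-predicting rules that are not responsive. For the event that the entire ranking is correct, our characterization is only asymptotic. Finally, our votes are independent. Under a correlated prior, such as a Mallows model with an unknown central ranking, the sample also carries information about the unobserved votes, and other rules may become self-predicting.
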